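# A Short Proof of the Exponential Inequality, with Constants, for U-statistics of Order Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inequality of Houdré and Reynaud-Bouret for degenerate U-statistics of order two, with bounded kernels and independent variables, is proved from scratch, without Talagrand's inequality or martingales. The bound obtained is two-sided and has smaller constants, the Gaussian one being optimal.

*Mathematics Subject Classification.* 60E15, 62E17.
*Key words and phrases.* U-statistics, exponential inequalities, Hoeffding decomposition, Poisson integrals.

## 1. Introduction

The purpose of this note is to give an elementary proof of the Bernstein-type inequality for degenerate U-statistics of order two with bounded kernels. This inequality, with its four tail regimes, is due to Giné, Latała and Zinn [6]. Houdré and Reynaud-Bouret [8, Theorem 3.4] obtained it with explicit constants (see also [7, Section 3.4]), and Adamczak [1] extended it, with unspecified constants, to all orders. The proofs for general kernels that we know of all rest on Talagrand's inequality for empirical processes [12]. In [6] it is combined with Rosenthal-type inequalities for decoupled statistics. In [8] its version with constants [10] is applied to the conditional moments of every order of the martingale increments, and this is followed by a stopping argument and Bernstein's inequality. Major's proof by the diagram formula [9] gives a different bound, in terms of the variance and the supremum of the kernel only.

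The proof below uses only orthogonality and the inequalities of Cauchy–Schwarz, Jensen and Markov. It starts from the remark that the $m$-th power of a U-statistic of order two is a sum of functions of at most $2m$ variables each. We bound the $L^2$ norm of the product of such a function with a sum of independent vectors. Used twice, this one estimate controls the ratio of consecutive even moments of the statistic, and the tail bound follows. The parameter $\varepsilon$ of [8] disappears and all the constants decrease.

Several ingredients are borrowed. Lemma 2.1 is a standard consequence of the Hoeffding decomposition [5]. The moment recursion (3.9) is the computation by which Chatterjee [4] proves moment bounds for exchangeable pairs. The splitting in Lemma 3.3 is that of a multiplication operator into creation, annihilation and conservation parts, familiar from quantum probability [11]. Closest in method is the work of Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [3], who obtain matrix concentration inequalities by restricting Fock space operators to polynomials of bounded degree. No result of these papers is assumed.

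## 2. Background

Let $n\ge2$, and let $T_1,\dots,T_n$ be independent real random variables with laws $\mu_1,\dots,\mu_n$. We consider

$$U_n=\sum_{i=2}^n\sum_{j=1}^{i-1}g_{i,j}(T_i,T_j),\tag{2.1}$$

where the kernels $g_{i,j}:\mathbb R^2\to\mathbb R$ are bounded Borel functions such that, almost surely,

$$\mathbb E(g_{i,j}(T_i,T_j)\mid T_i)=\mathbb E(g_{i,j}(T_i,T_j)\mid T_j)=0.\tag{2.2}$$

We complete the array by $g_{j,i}(s,t)=g_{i,j}(t,s)$ for $j<i$, and $g_{i,i}=0$.

Random variables are viewed as functions of $(T_1,\dots,T_n)$, with values in $\mathbb R$ or in a separable real Hilbert space $H$. The norm of $H$ is written $|\cdot|$, and $\|\Phi\|^2=\mathbb E|\Phi|^2$. Let $\mathbb E_j$ denote integration in the variable $T_j$ alone, and let $\Delta_j=I-\mathbb E_j$. These operators are commuting orthogonal projections of $L^2$. Setting

$$h_i=\sum_{j=1}^ng_{i,j}(T_i,T_j),\qquad V=\sum_{i=1}^n\mathbb E_i(h_i^2),$$

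we have

$$U_n=\frac12\sum_{i=1}^nh_i,\qquad \mathbb E_ih_i=0,\qquad U_n-h_i=\mathbb E_iU_n.\tag{2.3}$$

Say that $\Phi$ has *degree at most $k$* if it is a finite sum of bounded Borel functions, each depending on at most $k$ of the variables. Thus $U_n^m$ has degree at most $2m$. Since $\Delta_j$ annihilates the functions which do not depend on $T_j$, we have:

(2.4) *If $\Phi$ has degree at most $k$, then $\Delta_j\Phi$ is a finite sum of bounded functions, each depending only on $T_j$ and on at most $k-1$ other variables.*

The following fact is classical.

**Lemma 2.1.** *If $\Phi$ has degree at most $k$, then $\sum_j\|\Delta_j\Phi\|^2\le k\|\Phi\|^2$.*

**Proof.** For $J\subset\{1,\dots,n\}$, let $\Phi_J=\prod_{j\in J}\Delta_j\prod_{j\notin J}\mathbb E_j\,\Phi$. The $\Phi_J$ are orthogonal, they sum to $\Phi$, and $\Delta_j\Phi=\sum_{J\ni j}\Phi_J$. Hence $\sum_j\|\Delta_j\Phi\|^2=\sum_J(\#J)\|\Phi_J\|^2$. Finally $\Phi_J=0$ when $\#J>k$, since each summand of $\Phi$ is then annihilated by some $\Delta_j$ with $j\in J$. □

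## 3. Exponential Inequalities

The parameters used in [8] are a bound $A$ on the kernels, together with

$$C^2=\sum_{j<i}\mathbb E\,g_{i,j}(T_i,T_j)^2,\qquad D=\sup\ \sum_{j<i}\mathbb E\big(g_{i,j}(T_i,T_j)a_i(T_i)b_j(T_j)\big),$$

$$B^2=\max\Big\{\sup_{t,i}\sum_{j<i}\mathbb E\,g_{i,j}(t,T_j)^2,\ \ \sup_{t,j}\sum_{i>j}\mathbb E\,g_{i,j}(T_i,t)^2\Big\}.$$

The supremum defining $D$ is taken over $\sum_i\mathbb E\,a_i(T_i)^2\le1$ and $\sum_j\mathbb E\,b_j(T_j)^2\le1$. We work with the symmetric versions

$$D_*=\sup\ \sum_{i,j}\mathbb E\big(g_{i,j}(T_i,T_j)a_i(T_i)b_j(T_j)\big),\qquad B_*^2=\sup_{t,i}\sum_{j}\mathbb E\,g_{i,j}(t,T_j)^2,$$

with the same constraints on the $a_i$ and $b_j$. Separating the terms $j<i$ from the terms $j>i$ gives

$$D_*\le2D,\qquad B_*\le\sqrt2\,B.\tag{3.1}$$

**Theorem 3.1.** *Let $U_n$ be given by (2.1) and satisfy (2.2). Let $A>0$ be such that $|g_{i,j}|\le A$ for all $i,j$. Then, for all $u>0$,*

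$$\mathbb P\Big(|U_n|\ge C\sqrt{2u}+2\sqrt2\,D_*u+6B_*u^{3/2}+2\sqrt2\,Au^2\Big)\le\sqrt e\,e^{-u}.\tag{3.2}$$

*In particular, by (3.1),*

$$\mathbb P\Big(|U_n|\ge C\sqrt{2u}+6Du+9Bu^{3/2}+3Au^2\Big)\le\sqrt e\,e^{-u}.\tag{3.3}$$

The main theorem of [8] follows at once.

**Corollary 3.2** ([8, Theorem 3.4]). *Under the same assumptions, for all $\varepsilon,u>0$,*

$$\mathbb P\Big(U_n\ge2(1+\varepsilon)^{3/2}C\sqrt u+\eta(\varepsilon)Du+\beta(\varepsilon)Bu^{3/2}+\gamma(\varepsilon)Au^2\Big)\le2.77e^{-u},$$

*where, with $\kappa=4$ and $\kappa(\varepsilon)=2.5+32\varepsilon^{-1}$,*

- $\eta(\varepsilon)=\sqrt{2\kappa}\,(2+\varepsilon+\varepsilon^{-1})$,
- $\beta(\varepsilon)=e(1+\varepsilon^{-1})^2\kappa(\varepsilon)+\big[\eta(\varepsilon)\vee\frac{(1+\varepsilon)^2}{\sqrt2}\big]$,
- $\gamma(\varepsilon)=\big(e(1+\varepsilon^{-1})^2\kappa(\varepsilon)\big)\vee\frac{(1+\varepsilon)^2}{3}$.

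**Proof.** Compare with (3.3). We have $2(1+\varepsilon)^{3/2}>\sqrt2$, $\ \beta(\varepsilon)\ge\eta(\varepsilon)\ge8\sqrt2>9$, $\ \gamma(\varepsilon)\ge2.5e>3$, and $\sqrt e<2.77$. □

The proof of Theorem 3.1 is prepared by an estimate for sums of independent vectors, which takes over the role played by Talagrand's inequality in [6] and [8].

**Lemma 3.3.** *Let $\xi_j=\xi_j(T_j)$, $1\le j\le n$, be centered and $H$-valued. Let $b,c,\sigma\ge0$ be such that $|\xi_j|\le b$, $\ \sum_j\|\xi_j\|^2\le c^2$, and*

$$\Big|\sum_j\mathbb E\big(a_j(T_j)\xi_j\big)\Big|^2\le\sigma^2\sum_j\mathbb E\,a_j(T_j)^2\tag{3.4}$$

*for all bounded real Borel functions $a_j$. Then, for every real $\psi$ of degree at most $k$,*

$$\Big\|\psi\sum_j\xi_j\Big\|\le\Big(\sqrt{c^2+k\sigma^2}+\sigma\sqrt k+bk\Big)\|\psi\|.$$

**Proof.** We may assume that $\|\psi\|=1$. Write $\psi\sum_j\xi_j=R+S$, where

$$R=\sum_j\xi_j\,\mathbb E_j\psi,\qquad S=\sum_j\xi_j\,\Delta_j\psi.$$

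Both parts will be compared with

$$W=\sum_j\mathbb E_j(\xi_j\psi)=\sum_j\mathbb E_j(\xi_j\Delta_j\psi),$$

the two sums being equal because the $\xi_j$ are centered. Fix a point of $\mathbb R^n$, and apply (3.4) with $a_j$ equal to $\Delta_j\psi$ as a function of its $j$-th variable, the others being frozen at that point. This gives $|W|^2\le\sigma^2\sum_j\mathbb E_j((\Delta_j\psi)^2)$. By Lemma 2.1,

$$\|W\|\le\sigma\sqrt k.\tag{3.5}$$

We first bound $R$. For $j\ne l$,

$$\mathbb E\langle\xi_j\mathbb E_j\psi,\ \xi_l\mathbb E_l\psi\rangle=\mathbb E\langle\mathbb E_l(\xi_j\psi),\ \mathbb E_j(\xi_l\psi)\rangle=\mathbb E\langle\mathbb E_j(\xi_j\psi),\ \mathbb E_l(\xi_l\psi)\rangle.$$

The first equality exchanges the two scalar factors, and the second holds because $\mathbb E_j$ and $\mathbb E_l$ are commuting orthogonal projections. So the expansions of $\|R\|^2$ and $\|W\|^2$ have the same off-diagonal terms. The diagonal terms of $\|W\|^2$ are nonnegative, and those of $\|R\|^2$ equal $\|\xi_j\|^2\|\mathbb E_j\psi\|^2\le\|\xi_j\|^2$ by independence. Therefore

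$$\|R\|^2\le c^2+\|W\|^2\le c^2+k\sigma^2.$$

Next, $S$ has degree at most $k$, by (2.4). Writing $S=\mathbb E_jS+\Delta_jS$ in the $j$-th term of $\|S\|^2=\sum_j\mathbb E\langle\xi_j\Delta_j\psi,S\rangle$, we get

$$\|S\|^2=\mathbb E\langle W,S\rangle+\sum_j\mathbb E\langle\xi_j\Delta_j\psi,\Delta_jS\rangle\le\|W\|\,\|S\|+b\sum_j\|\Delta_j\psi\|\,\|\Delta_jS\|.$$

By the Cauchy–Schwarz inequality and Lemma 2.1, applied to $\psi$ and to $S$, the last sum is at most $k\|S\|$. With (3.5), this gives $\|S\|\le\sigma\sqrt k+bk$. □

We apply this lemma once in a Hilbert space and once on the line. For $x\ge0$, let

$$\rho(x)=\sqrt2\,C+2D_*\sqrt x+3B_*x+Ax^{3/2}.$$

**Lemma 3.4.** *Under the assumptions of Theorem 3.1, if $\psi$ is real and has degree at most $k$, then $\mathbb E(V\psi^2)$ and $\sum_i\mathbb E(h_i^2\psi^2)$ are both at most $\rho(k)^2\|\psi\|^2$.*

**Proof.** Take $H=\bigoplus_iL^2(\mu_i)$ and $\xi_j=(g_{i,j}(\cdot,T_j))_{1\le i\le n}$. These vectors are centered by (2.2), and $|\sum_j\xi_j|^2=V$. By the definitions of $B_*$, $C$ and $D_*$, Lemma 3.3 applies with $b=B_*$, $c^2=2C^2$ and $\sigma=D_*$. Thus

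$$\big(\mathbb E(V\psi^2)\big)^{1/2}\le\big(\sqrt2\,C+2D_*\sqrt k+B_*k\big)\|\psi\|,\tag{3.6}$$

which proves the first assertion.

For the second, write $h_i\psi=h_i\mathbb E_i\psi+h_i\Delta_i\psi$. Since $(\mathbb E_i\psi)^2\le\mathbb E_i(\psi^2)$,

$$\sum_i\|h_i\mathbb E_i\psi\|^2=\sum_i\mathbb E\big(\mathbb E_i(h_i^2)(\mathbb E_i\psi)^2\big)\le\mathbb E(V\psi^2).\tag{3.7}$$

If $k=0$, then $\Delta_i\psi=0$. Otherwise, fix $i$ and condition on $T_i=t$. For $\mu_i$-almost every $t$, $h_i$ is the sum of the independent centered real variables $g_{i,j}(t,T_j)$, $j\ne i$. They satisfy the assumptions of Lemma 3.3 with $b=A$ and $c=\sigma=B_*$, condition (3.4) being given by the Cauchy–Schwarz inequality. By (2.4), $\Delta_i\psi$ has degree at most $k-1$ in the remaining variables. Applying Lemma 3.3, squaring and integrating in $t$, we obtain

$$\|h_i\Delta_i\psi\|\le(2B_*\sqrt k+Ak)\|\Delta_i\psi\|.$$

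Hence, by Lemma 2.1,

$$\Big(\sum_i\|h_i\Delta_i\psi\|^2\Big)^{1/2}\le\big(2B_*k+Ak^{3/2}\big)\|\psi\|.\tag{3.8}$$

The triangle inequality and (3.6)–(3.8) give $(\sum_i\|h_i\psi\|^2)^{1/2}\le\rho(k)\|\psi\|$. □

**Proof. [Theorem 3.1]** Write $U=U_n$, and let $l\ge1$ be an integer. The function $s\mapsto s^{2l-2}$ is convex, so its average over an interval is at most the average of its values at the endpoints. Consequently, for all real $x,y$,

$$(x-y)(x^{2l-1}-y^{2l-1})\le\frac{2l-1}2\,(x-y)^2\,(x^{2l-2}+y^{2l-2}).$$

Take $x=U$ and $y=\mathbb E_iU$, so that $x-y=h_i$. By (2.3), $h_i(\mathbb E_iU)^{2l-1}$ has mean zero. By Jensen's inequality, $\mathbb E(h_i^2(\mathbb E_iU)^{2l-2})\le\mathbb E(\mathbb E_i(h_i^2)\,U^{2l-2})$. Therefore

$$\begin{aligned}\mathbb E\,U^{2l}&=\frac12\sum_i\mathbb E\Big(h_i\big(U^{2l-1}-(\mathbb E_iU)^{2l-1}\big)\Big)\\&\le\frac{2l-1}4\,\mathbb E\Big(\Big(\sum_ih_i^2+V\Big)U^{2l-2}\Big).\end{aligned}\tag{3.9}$$

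Lemma 3.4, with $\psi=U^{l-1}$ and $k=2l-2$, now yields

$$\mathbb E\,U^{2l}\le\frac{2l-1}2\,\rho(2l-2)^2\;\mathbb E\,U^{2l-2}.\tag{3.10}$$

There is nothing to prove if $u\le1/2$. Otherwise, choose an integer $m\ge1$ with $|u-m|\le1/2$. The threshold in (3.2) is exactly $\rho(2u)\sqrt u>0$, and $\rho(2l-2)\le\rho(2u)$ for $l\le m$. Iterating (3.10) and using Markov's inequality,

$$\mathbb P\big(|U|\ge\rho(2u)\sqrt u\big)\le\frac{(2m-1)!!}{(2u)^m},$$

where $(2m-1)!!=1\cdot3\cdots(2m-1)$.

It remains to check that $e^u(2m-1)!!/(2u)^m\le\sqrt e$. This is a convex function of $u$. Its values at $m-1/2$ and $m+1/2$ are $q_{m-1}$ and $q_m$, where

$$q_0=\sqrt e,\qquad q_m=\frac{e^{m+1/2}(2m-1)!!}{(2m+1)^m}.$$

Since $\log\frac{2m+1}{2m-1}\ge\frac1m$, we have $q_m/q_{m-1}=e\big(\frac{2m-1}{2m+1}\big)^m\le1$ for every $m\ge1$. So both values are at most $\sqrt e$, and the theorem is proved. □

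The term $C\sqrt{2u}$ cannot be reduced. Let the $T_i$ be independent symmetric signs, and let $U_{2r}=\sum_{i=1}^rT_{2i}T_{2i-1}$. Then $C=\sqrt r$ and we may take $A=B=D=1$, while $U_{2r}/C$ tends in law to a standard normal variable. Letting $r\to\infty$ and then $u\to\infty$ shows that no bound of the form (3.3) holds with $\theta C\sqrt u$, $\theta<\sqrt2$, as its first term, whatever the other constants. In [8] the factor $\sqrt2$ is approached only in Theorem 3.1, whose bound involves an additional expected supremum.

## 4. The Poisson framework

The Poisson version follows by a passage to the limit. Let $N$ be a Poisson process on $[0,t]$ with continuous deterministic compensator $\Lambda$, and let $M=N-\Lambda$. For a bounded Borel function $f$, let

$$Z_t=\int_0^t\int_0^{y^-}f(x,y)\,dM_x\,dM_y.$$

Only the values of $f$ on $\{0\le x<y\le t\}$ matter, so we take $f$ to be symmetric and to vanish outside $[0,t]^2$. In this section, $D_*$ is the norm of the integral operator with kernel $f$ on $L^2(d\Lambda)$, and

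$$C^2=\frac12\iint f^2\,d\Lambda\,d\Lambda,\qquad B_*^2=\sup_x\int f(x,y)^2\,d\Lambda_y.$$

**Theorem 4.1.** *If $|f|\le A$ with $A>0$, then (3.2) holds for all $u>0$ with $Z_t$ in place of $U_n$.*

**Proof.** Let $\varphi(x)=\int f(x,y)\,d\Lambda_y$. If $x_1,\dots,x_r$ are the points of $N$, then

$$Z_t=\sum_{j<i}f(x_i,x_j)-\sum_i\varphi(x_i)+\frac12\int\varphi\,d\Lambda.$$

For $n>\Lambda_t$, let the $T_i$ have the common law $\mu=n^{-1}d\Lambda+(1-\Lambda_t/n)\delta_{-1}$. Let all the kernels $g_{i,j}$, $i\ne j$, be equal to

$$g(x,y)=f(x,y)-\frac{\varphi(x)+\varphi(y)}n+\frac1{n^2}\int\varphi\,d\Lambda.$$

Then (2.2) holds, and

$$U_n=\sum_{j<i}f(T_i,T_j)-\frac{n-1}n\sum_i\varphi(T_i)+\frac{n-1}{2n}\int\varphi\,d\Lambda.$$

The number of $T_i$ lying in $[0,t]$ is binomial and tends in law to $N_t$. Given this number, these points are distributed as the points of $N$ given theirs. Hence $U_n$ tends in law to $Z_t$.

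The parameters of $U_n$ are bounded as follows.

- We have $|g|\le A+O(1/n)$.
- Since $g$ is an orthogonal projection of $f$ in $L^2(\mu\otimes\mu)$, we have $\binom n2\mathbb E\,g(T_1,T_2)^2\le C^2$.
- Since $g(x,\cdot)$ is obtained by centering $f(x,\cdot)-\varphi/n$, we have $((n-1)\mathbb E\,g(x,T_1)^2)^{1/2}\le B_*+O(1/n)$, uniformly in $x$.
- On $L^2(\mu)$, the operator with kernel $g$ is a compression of the one with kernel $f$, whose norm is $D_*/n$. The matrix $(\mathbf 1_{i\ne j})$ has norm $n-1$, so the operator norm of the array $(g_{i,j})$ is at most $D_*$.

Let $0<v<u$, and choose $s$ with $\rho(2v)\sqrt v<s<\rho(2u)\sqrt u$, where $\rho$ is formed with the parameters of $f$. By Theorem 3.1,

$$\mathbb P\big(|Z_t|\ge\rho(2u)\sqrt u\big)\le\mathbb P(|Z_t|>s)\le\liminf_n\mathbb P(|U_n|>s)\le\sqrt e\,e^{-v}.$$

Letting $v\uparrow u$ completes the proof. □

The comparison (3.1) also holds for the Poisson parameters of [8], so that in the present setting Theorem 4.1 implies [8, Theorem 4.2]. Inequalities for Poisson integrals of any order can be found in [2].

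## 5. Concluding Remarks

A decoupled statistic $\sum_{i,j}f_{i,j}(T_i,T'_j)$ with bounded degenerate kernels is a statistic of the form (2.1) in $2n$ independent variables. In that case $D_*$ is the operator norm of the array $(f_{i,j})$, and $B_*^2$ is the supremum of the row and column sums of its conditional second moments. Thus (3.2) also gives the exponential inequality of [6], with numerical constants and with no appeal to decoupling.

We make no claim of optimality for the last three constants in (3.2). The argument is also specific to order two. It works because $V$ is the squared norm of a sum of independent vectors, and because each $h_i$ is conditionally a sum of independent variables. We do not know whether the inequalities of [1] for higher orders can be reached in the same way.
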